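# STRONG UNIVERSAL CONSISTENCY OF KERNEL REGRESSION ESTIMATES WITH AUTOMATIC LOCAL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression estimates are studied whose bandwidth is an arbitrary function of the sample and of the point of evaluation. If the bandwidth stays in $[h_{\min}(n),h_{\max}(n)]$, where $h_{\max}(n)\to0$ and $nh_{\min}^d(n)\to\infty$, then the $L_2$ error tends to zero almost surely and in mean for every distribution with $\mathbf EY^2<\infty$. This holds even if the worst bandwidth is taken separately at each point, and it extends to bandwidth matrices of bounded condition number. The theorem of Kohler, Krzyżak and Walk (2003) assumes a bounded response, one bandwidth for all points, and an additional logarithmic factor in the lower bound. The radial decreasing kernels for which the result holds are characterized. For the $L_1$ error the sharp moment condition is $\mathbf E|Y|\log^+|Y|<\infty$.

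*Key words and phrases:* Automatic kernel estimates, local bandwidths, maximal inequality, sample compression, strong universal consistency.

## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $Y$ integrable. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. An estimate $m_n$ of $m$ is computed from the first $n$ terms $\mathcal D_n$ of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of $(X,Y)$. We judge it by its $L_p$ error
$$\int|m_n(x)-m(x)|^p\mu(dx),\qquad 1\le p<\infty .$$
The principal case is $p=2$. For square integrable $Y$, the $L_2$ error is the amount by which the mean squared prediction error of $m_n$ exceeds the smallest possible one.

### 1.2 *Universal consistency*

An estimate is **weakly universally consistent** if its $L_2$ error tends to zero in mean whenever $\mathbf EY^2<\infty$. It is **strongly universally consistent** if the same holds with almost sure convergence.

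Stone (1977) gave conditions for the weak universal consistency of local averages $\sum_iW_{n,i}(x)Y_i$ whose weights do not depend on the responses. Our subject is the kernel estimate
$$m_{n,H}(x)=\frac{\sum_{i=1}^nK(H^{-1}(x-X_i))\,Y_i}{\sum_{i=1}^nK(H^{-1}(x-X_i))}\qquad(0/0=0),\tag{1.1}$$
where $H$ is a positive number or an invertible $d\times d$ matrix.

For deterministic numbers $H=h_n$ with $h_n\to0$ and $nh_n^d\to\infty$, and suitable kernels, weak universal consistency is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) proved almost sure convergence for bounded $Y$. Strong universal consistency was obtained by Walk (2002, 2005) and Hansmann *et al.* (2019) under further restrictions on the kernel and on the deterministic bandwidth sequence. For the nearest neighbor estimate it was proved by Devroye *et al.* (1994), with deterministic $k_n$ such that $k_n/n\to0$ and $k_n/\log n\to\infty$.

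### 1.3 *Automatic kernel estimates*

In practice the bandwidth is selected from the data, responses included. Locally adaptive methods also let it vary with $x$. One would like to know which restrictions on its range make every such method consistent.

The closest earlier result is Theorem 2.1 of Kohler, Krzyżak and Walk (2003). They consider $K(u)=G(\|u\|)$ with $G$ nonincreasing and left-continuous, $G(+0)>0$ and $t^dG(t)\to0$. They prove weak and strong consistency for every scalar $H=H(\mathcal D_n)\in[h_{\min}(n),h_{\max}(n)]$, provided that
$$Y\text{ is bounded},\qquad h_{\max}(n)\to0,\qquad nh_{\min}^d(n)/\log n\to\infty .\tag{1.2}$$
For automatic density estimates no logarithm is needed; see Devroye and Györfi (1985).

Other results on data-dependent smoothing give rates, but they are not distribution-free. The uniform in bandwidth theorems of Einmahl and Mason (2005) assume a design density, continuity, and conditional moments of order above two. Bettinger *et al.* (2026) treat averages over data-dependent sets from a VC class, for Lipschitz $m$ and sub-Gaussian noise, and show the importance of nearly isotropic sets. Both papers need at least logarithmically many observations per window.

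Theorem 2.1 below removes the boundedness of $Y$ and the logarithm from (1.2). It also moves the supremum over the bandwidths inside the integral, admits bandwidth matrices, and enlarges the class of kernels. It is deduced from Theorem 2.2, an almost sure counterpart of Stone's theorem for weights that may depend on the responses. Theorem 2.3 shows that the assumptions are sharp.

The usual passage to unbounded responses starts from $|\sum_iW_{n,i}Y_i|^2\le\sum_iW_{n,i}Y_i^2$ and then uses an $L_1$ bound for the weights (Stone (1977); Györfi *et al.* (2002), Chapter 23). For local bandwidths such a bound is false, as the proof of Theorem 2.3 b) shows. We replace it by an almost sure maximal inequality, in which averages are taken with respect to the empirical measure and norms with respect to $\mu$.

Three known ideas enter its proof. The first is a covering lemma of Besicovitch type for convex sets (Morse (1947)). The second is the subsampling argument by which Bousquet *et al.* (2020) removed the logarithm from the error bound for stable sample compression schemes. The third is the classical truncation leading from a weak type inequality to $L_p$ and $L\log L$ bounds (Wiener (1939)). The new step is the construction in Lemma 3.2, which links the first two.

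### 1.4 *Notation*

$B(x,r)$ is the closed Euclidean ball, and $\lambda$ is Lebesgue measure scaled so that $\lambda(B(x,r))=r^d$. We write $\mathbf 1$ for indicators, $\delta_z$ for the unit mass at $z$, $|\nu|$ for the total mass of a measure $\nu$, $a_+=\max\{a,0\}$ and $\log^+a=(\log a)_+$. The extreme singular values of $H$ are $\sigma_{\min}(H)$ and $\sigma_{\max}(H)$. For a finite index set $T$ put
$$N_T(B)=|\{i\in T:X_i\in B\}|,\qquad [n]=\{1,\dots,n\},\qquad N_n=N_{[n]} .$$

### 1.5 *Outline*

Section 2 contains the three theorems, and Sections 3, 4 and 5 contain their proofs. The published inequalities on which the proofs rely are collected in the Appendix.

## 2. Main results

Call $K$ *radial decreasing* if $K(u)=G(\|u\|)$, where $G:[0,\infty)\to[0,\infty)$ is nonincreasing and $G(+0)>0$. Put
$$\Gamma(t)=\int_{B(0,t)}K\,d\lambda .$$
For numbers $0<h_{\min}(n)\le h_{\max}(n)$ and $1\le\kappa\le\infty$, let $\mathcal H_n(\kappa)$ be the set of $d\times d$ matrices $H$ with
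$$h_{\min}(n)\le\sigma_{\min}(H)\le\sigma_{\max}(H)\le h_{\max}(n),\qquad \sigma_{\max}(H)\le\kappa\,\sigma_{\min}(H).$$
Scalar bandwidths correspond to $\kappa=1$.

**THEOREM 2.1.** *Let $K$ be a radial decreasing kernel with*
$$t^dG(t)/\Gamma(t)\to0\qquad(t\to\infty).\tag{2.1}$$
*Let $1\le\kappa<\infty$, and assume*
$$h_{\max}(n)\to0,\qquad nh_{\min}^d(n)\to\infty\qquad(n\to\infty).\tag{2.2}$$
*Then for $1\le p<\infty$*
$$\int\sup_{H\in\mathcal H_n(\kappa)}|m_{n,H}(x)-m(x)|^p\,\mu(dx)\to0\qquad\text{a.s. and in mean}$$
*for every distribution of $(X,Y)$ such that*
$$\mathbf E|Y|^p<\infty\quad\text{if }p>1,\qquad\quad \mathbf E|Y|\log^+|Y|<\infty\quad\text{if }p=1.\tag{2.3}$$
*In particular, every measurable rule $H=H_n(x,\mathcal D_n)\in\mathcal H_n(\kappa)$ yields a weakly and strongly universally consistent estimate.*

The supremum is universally measurable, and the proof bounds it by a Borel function with the stated properties.

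The proof, in Section 3, views (1.1) as a mixture of plain averages over ellipsoids centered at $x$. It shows that for most $x$ all these mixtures have small weights concentrated near $x$. The next theorem says that nothing more is needed.

A countable family $\mathcal S$ of closed convex subsets of $\mathbb R^d$ is *regular* if there are a constant $\kappa_0$ and numbers $r(S)>0$ with
$$B(0,r(S))\subset S\subset B(0,\kappa_0r(S))\qquad(S\in\mathcal S).$$
A vector $w\in[0,1]^n$ with $\sum_iw_i\le1$ is *admissible at $x$* if each nonempty level set $\{i:w_i\ge s\}$, $s>0$, equals $\{i\le n:X_i\in x+S\}$ for some $S\in\mathcal S$. Define
$$D_n(w,x)=\max_iw_i+\sum_{i=1}^nw_i\min\{1,\|X_i-x\|\}+\Big(1-\sum_{i=1}^nw_i\Big)$$
and, with $\sup\emptyset=0$,
$$\Delta_n(x,\alpha)=\sup\Big\{\Big|\sum_{i=1}^nw_iY_i-m(x)\Big|:\ w\text{ admissible at }x,\ D_n(w,x)<\alpha\Big\}.$$
This supremum can be restricted to rational $w$, so $\Delta_n$ is jointly measurable.

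**THEOREM 2.2.** *Let $\mathcal S$ be a regular family of finite VC dimension, let $1\le p<\infty$, and assume* (2.3). *Let $\alpha_n(x)=\alpha_n(x,\mathcal D_n)\in[0,\infty]$ be measurable, and set $\bar\alpha_n=\int\min\{1,\alpha_n\}\,d\mu$. If $\bar\alpha_n\to0$ a.s., then*
$$\int\Delta_n(x,\alpha_n(x))^p\,\mu(dx)\to0\qquad\text{a.s.}$$
*If $\bar\alpha_n\to0$ in probability, then this integral tends to zero in mean.*

The proof, in Section 4, splits $Y$ into a Lipschitz function of $X$, a bounded noise, and a remainder of small mean. The remainder is controlled by the maximal inequality. For the noise we show that, at a typical $x$, the windows containing $j$ observations together cover only $O(j)$ observations. The VC bound therefore costs a power of $j$ instead of a power of $n$, and the logarithm disappears.

To discuss sharpness, write
$$\Lambda_n(\kappa)=\int\sup_{H\in\mathcal H_n(\kappa)}|m_{n,H}-m|\,d\mu .$$

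**THEOREM 2.3.** *Let $K$ be radial decreasing. In each of the following cases there are sequences $h_{\min}(n)\le h_{\max}(n)$ satisfying* (2.2) *and a distribution of $(X,Y)$ with the stated properties.*

a) *If* (2.1) *fails: $Y\in\{0,1\}$ and $\liminf_n\mathbf E\Lambda_n(1)>0$.*

b) *If $K$ is integrable: $Y$ has any prescribed law on $[0,\infty)$ with $\mathbf EY<\infty=\mathbf EY\log^+Y$, and $\Lambda_n(1)\to\infty$ in probability.*

c) *If $K$ is integrable and $d\ge2$: $Y\in\{0,1\}$ and $\mathbf P\{\Lambda_n(\infty)>1/4\}\to1$.*

Part b) is the statistical form of a classical fact about the Hardy–Littlewood maximal function; compare Stein (1969).

*Remark 1.* Since $\Gamma$ is positive and nondecreasing, $t^dG(t)\to0$ implies (2.1). Hence Theorem 2.1 contains Theorem 2.1 of Kohler *et al.* (2003). It also covers kernels such as $G(t)=\min\{1,t^{-d}\}$. By Theorem 2.3 a), condition (2.1) is necessary and sufficient for a radial decreasing kernel to work with all ranges satisfying (2.2).

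*Remark 2.* For compactly supported kernels both parts of (2.2) are necessary, for the usual reasons. If $h_{\max}(n)\not\to0$, let $\mu$ consist of two nearby atoms and let $Y$ be the indicator of one of them. If $nh^d_{\min}(n)$ is bounded along a subsequence, let $X$ be uniform on a ball and $Y=1$. Along that subsequence the smallest window is empty with probability bounded away from zero.

*Remark 3.* Theorem 2.2 also covers ranges determined by the data. Let $k_n\to\infty$, and take for $\mathcal S$ the ellipsoids used in Section 3.

If $K$ has compact support, the lower bound $h_{\min}(n)$ can be replaced by the requirement $\sum_iK(H^{-1}(x-X_i))\ge k_n$, because then $D_n=O(1/k_n+h_{\max}(n))$. For singular designs this permits bandwidths far below $n^{-1/d}$.

Similarly, one may average over the smallest closed ball around $x$ containing at least $k$ observations, with any $k=k(x,\mathcal D_n)\in[k_n,k_n']$, where $k_n'/n\to0$. Here $D_n$ is at most $1/k_n$ plus the distance from $x$ to its $k_n'$-th neighbor. By the strong law of large numbers, that distance tends to zero a.s. for each $x$ in the support of $\mu$. Fubini's theorem and bounded convergence then give the hypothesis of Theorem 2.2.

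## 3. Proof of Theorem 2.1

We first prove two lemmas, which are also used in Section 4. In both, $\mathcal S$ is a regular family and $\gamma=(2\kappa_0+1)^d$. The first is a finite form of Morse's covering lemma.

**LEMMA 3.1.** *Let $x_1,\dots,x_l\in\mathbb R^d$ and $S_1,\dots,S_l\in\mathcal S$. Suppose that $r(S_1)\ge\dots\ge r(S_l)$ and that $x_j\notin x_i+S_i$ for $i<j$. Then no point belongs to more than $\gamma$ of the sets $x_i+S_i$.*

PROOF OF LEMMA 3.1. Fix $z$ and keep only the indices with $z\in x_i+S_i$. Put $r_i=r(S_i)$ and $v_i=(x_i-z)/r_i$, so that $\|v_i\|\le\kappa_0$.

Let $i<j$. The convex set $x_i+S_i$ contains $z$ and $B(z+r_iv_i,r_i)$. As $r_j\le r_i$, it contains $B(z+r_jv_i,r_j)$. It does not contain $x_j=z+r_jv_j$, and therefore $\|v_i-v_j\|>1$. Thus the balls $B(v_i,1/2)$ are disjoint subsets of $B(0,\kappa_0+1/2)$. Comparing volumes gives the claim. □

For a finite Borel measure $\nu$ on $\mathbb R^d$ and a finite index set $T$, let
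$$A_T(\nu)=\{x:\ \nu(x+S)\ge1+N_T(x+S)\text{ for some }S\in\mathcal S\}.$$
This set shrinks when $T$ grows. Put $\xi_T(\nu)=\big(\tfrac12|T|\,\mu(A_T(\nu))-\gamma|\nu|\big)_+$. Then $\xi_T(0)=0$, and for $T\neq\emptyset$
$$\mu(A_T(\nu))\le\frac2{|T|}\big(\gamma|\nu|+\xi_T(\nu)\big).\tag{3.1}$$

**LEMMA 3.2.** *For every nonrandom $\nu$, every $T\ne\emptyset$ and every $s\ge0$,*
$$\mathbf P\{\xi_T(\nu)>s\}\le e^{-s}.$$

If $\nu$ is a function of random variables independent of $(X_i)_{i\in T}$, the lemma applies conditionally on those variables.

PROOF OF LEMMA 3.2. Let $T=[n]$ and abbreviate $A_U=A_U(\nu)$. By monotone convergence we may assume that $\mathcal S=\{S_1,\dots,S_L\}$ is finite, with $r(S_1)\le\dots\le r(S_L)$.

*Step 1.* We show that for every realization there is a set $J\subset[n]$ with
$$|J|\le\gamma|\nu|\qquad\text{and}\qquad X_i\notin A_J\ \text{ for all }i\in[n]\setminus J.\tag{3.2}$$
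Start with $J=\emptyset$. Run through $l=1,\dots,L$, and for each $l$ run through $i=1,\dots,n$. If $i$ is not in the current set $J$ and
$$\nu(X_i+S_l)\ge1+N_J(X_i+S_l),\tag{3.3}$$
then add $i$ to $J$ and put $Q_i=X_i+S_l$. Since $J$ only grows, an index that is never added violates (3.3) for every $l$ with the final $J$ as well. This is the second part of (3.2).

For $i\in J$, let $J_i$ consist of those $j\in J$ that were added no later than $i$ and satisfy $X_j\in Q_i$. Then $i\in J_i$, and (3.3) says that $|J_i|\le\nu(Q_i)$.

Let $i_1$ be the index added last. Given $i_1,\dots,i_a$, let $i_{a+1}$ be the index added last among those in $J\setminus(J_{i_1}\cup\dots\cup J_{i_a})$, and stop when this set is empty. If $a<b$, then $i_b$ was added before $i_a$ and does not belong to $J_{i_a}$. Hence $X_{i_b}\notin Q_{i_a}$, and the radius $r(\cdot)$ attached to $Q_{i_b}$ is at most that attached to $Q_{i_a}$. Lemma 3.1 now gives
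$$|J|\le\sum_a|J_{i_a}|\le\sum_a\nu(Q_{i_a})\le\gamma|\nu| .$$

*Step 2.* Let $0\le u\le1$. For $U\subset[n]$ consider the event
$$F_U=\{\mu(A_U)>u,\ \ X_i\notin A_U\text{ for all }i\in[n]\setminus U\}.$$
The set $A_U$ depends only on $(X_i)_{i\in U}$, so $\mathbf P(F_U)\le(1-u)^{n-|U|}$.

Suppose that $\mu(A_{[n]})>u$, and take $J$ from (3.2). For every $U$ with $J\subset U\subset[n]$ we have $A_{[n]}\subset A_U\subset A_J$, so $F_U$ occurs. There are at least $2^{n-\gamma|\nu|}$ such sets $U$. Consequently
$$2^{n-\gamma|\nu|}\,\mathbf P\{\mu(A_{[n]})>u\}\le\sum_{U\subset[n]}(1-u)^{n-|U|}=(2-u)^n .$$
It follows that $\mathbf P\{\mu(A_{[n]})>u\}\le\exp(\gamma|\nu|-nu/2)$. This bound is trivially true for $u>1$ as well. Take $u=2(\gamma|\nu|+s)/n$. □

PROOF OF THEOREM 2.1. We verify the hypotheses of Theorem 2.2, whose proof does not use Theorem 2.1. Choose $t_0>0$ with $G(t_0)>0$. Replacing $G(t)$ by $G(t_0t)/G(0)$ and $H$ by $t_0H$, we may assume
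$$G(0)=1,\qquad G(1)>0.\tag{3.4}$$

*Step 1: admissibility.* Let $\mathcal S$ consist of the ellipsoids $\{z:\|Qz\|\le1\}$, where $Q$ has rational entries and $\sigma_{\max}(Q)<2\kappa\,\sigma_{\min}(Q)$. This family is regular with $\kappa_0=2\kappa$, and it contains the balls $B(0,r)$ with rational $r>0$. Its VC dimension is finite by Lemma A.2, applied to the polynomials of degree at most two.

Let $H\in\mathcal H_n(\kappa)$, and let $w$ be the weight vector of $m_{n,H}(x)$. If $I$ is a nonempty level set of $w$, then by the monotonicity of $G$ there is $a>0$ such that
$$\|H^{-1}(X_i-x)\|<a\quad(i\in I),\qquad \|H^{-1}(X_i-x)\|>a\quad(i\in[n]\setminus I).$$
A rational $Q$ close enough to $H^{-1}/a$ defines a member of $\mathcal S$ that picks out $I$. So $w$ is admissible at $x$.

*Step 2: a bound on $D_n$.* Let $n$ be so large that $h_{\max}(n)\le1$, and put
$$\rho_n(x)=\inf\Big\{\frac{N_n(B(x,r))}{nr^d}:\ r\text{ rational},\ \tfrac12h_{\min}(n)\le r\le1\Big\}.$$
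With $h=\sigma_{\min}(H)$ we have
$$G(\|z\|/h)\le K(H^{-1}z)\le G(\|z\|/(\kappa h)).$$
For $0<s<G(1)$ let $\tau(s)=\sup\{t\le1/h:G(t)>s\}$. Then $h\tau(s)\in[h_{\min}(n),1]$. Each $X_i$ with $\|X_i-x\|<h\tau(s)$ satisfies $K(H^{-1}(x-X_i))>s$. Letting rational $r$ increase to $h\tau(s)$ shows that there are at least $\rho_n(x)nh^d\tau(s)^d$ such indices $i\le n$. Moreover, by (3.4),
$$\int_0^{G(1)}\tau(s)^d\,ds=\int_{B(0,1/h)}\min\{K,G(1)\}\,d\lambda\ge G(1)\Gamma(1/h).$$
Integrating the count over $s$ yields
$$\sum_{i=1}^nK(H^{-1}(x-X_i))\ge G(1)\,\rho_n(x)\,nh^d\,\Gamma(1/h).$$

Suppose $\rho_n(x)>0$. Then $\sum_iw_i=1$ and
$$\max_iw_i\le\frac1{G(1)\Gamma(1)\,nh^d_{\min}(n)\,\rho_n(x)} .$$
Let $\phi(a)=\sup_{t\ge a}t^dG(t)/\Gamma(t)$. For $0<u\le1$ and $t=u/(\kappa h)$ we have $\Gamma(1/h)\ge\Gamma(t)$, and hence
$$\sum_iw_i\mathbf 1_{\{\|X_i-x\|>u\}}\le\frac{G(t)}{G(1)\rho_n(x)h^d\Gamma(t)}\le\frac{(\kappa/u)^d}{G(1)\rho_n(x)}\;\phi\Big(\frac u{\kappa h_{\max}(n)}\Big).$$
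By (2.1) and (2.2), the last factor tends to zero for each fixed $u$. Letting $u=u_n$ tend to zero slowly enough, we obtain positive deterministic sequences $u_n\to0$ and $e_n\to0$ such that
$$D_n(w,x)<\alpha_n(x):=2u_n+e_n/\rho_n(x)$$
for all $x$ and all $H\in\mathcal H_n(\kappa)$. Here $\alpha_n(x)=\infty$ if $\rho_n(x)=0$. Therefore
$$\sup_{H\in\mathcal H_n(\kappa)}|m_{n,H}(x)-m(x)|\le\Delta_n(x,\alpha_n(x)).$$

*Step 3: $\bar\alpha_n\to0$ a.s.* Fix $R,c>0$, and let $\nu_n$ be the restriction of $2cn\lambda$ to $B(0,R+1)$. For large $n$ we have $cn(h_{\min}(n)/2)^d\ge1$. If then $\|x\|\le R$ and $\rho_n(x)<c$, some rational $r\in[h_{\min}(n)/2,1]$ satisfies
$$1+N_n(B(x,r))\le2cnr^d=\nu_n(B(x,r)).$$
Thus $x\in A_{[n]}(\nu_n)$. By (3.1),
$$\bar\alpha_n\le2u_n+\frac{e_n}c+\mu\{x:\|x\|>R\}+4\gamma c(R+1)^d+\frac2n\,\xi_{[n]}(\nu_n).$$
The last term tends to zero a.s. by Lemma 3.2 and the Borel–Cantelli lemma. Let $n\to\infty$, then $c\to0$, and then $R\to\infty$, the last two along sequences. This gives $\bar\alpha_n\to0$ a.s., and Theorem 2.2 applies. □

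## 4. Proof of Theorem 2.2

Two further lemmas are needed. The first is the maximal inequality. Let $(X_i,V_i)$, $i\ge1$, be independent copies of a pair $(X,V)$ with $V\ge0$, and put
$$M_n(x)=\sup_{S\in\mathcal S}\frac{\sum_{i=1}^nV_i\mathbf 1_{\{X_i\in x+S\}}}{N_n(x+S)} .$$

**LEMMA 4.1.** *Let $\mathcal S$ be regular, $p\ge1$ and $\mathbf EV^p<\infty$.*

a) *For each $t>0$,*
$$\limsup_{n\to\infty}\mu\{M_n>3t\}\le8\gamma\,\mathbf EV/t\qquad\text{a.s.}$$

b) *For $b>0$ set*
$$Z_n=\int\big(M_n^p-(3b)^p\big)_+d\mu,\qquad \psi_b(v)=v\int_b^\infty pt^{p-2}\mathbf 1_{\{v>t\}}\,dt .$$
*Then $\limsup_nZ_n\le8\gamma3^p\,\mathbf E\psi_b(V)$ a.s., and $\limsup_n\mathbf EZ_n$ obeys the same bound.*

PROOF OF LEMMA 4.1. For $n\ge2$ let $q\in\{1,2,4,\dots\}$ be determined by $2q\le n<4q$. Put
$$I_1=T_2=[q],\qquad I_2=[4q]\setminus[q],\qquad T_1=[2q]\setminus[q].$$
Then $I_j\cap T_j=\emptyset$, $|T_j|=q$ and $T_j\subset[n]\subset I_1\cup I_2$. For $t>0$ and $j=1,2$ define
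$$\nu_{q,j,t}=\frac1t\sum_{i\in I_j}V_i\mathbf 1_{\{V_i>t\}}\delta_{X_i},\qquad \xi_{q,j}(t)=\xi_{T_j}(\nu_{q,j,t}).$$

Suppose $M_n(x)>3t$. Then some set $B=x+S$ satisfies
$$\sum_{i\le n}V_i\mathbf 1_{\{V_i>t\}}\mathbf 1_{\{X_i\in B\}}>2tN_n(B).$$
For some $j$, the indices in $I_j\cap[n]$ contribute more than $tN_n(B)$ to this sum. In particular $B$ contains an $X_i$ with $i\in I_j\cap[n]$. Hence $\nu_{q,j,t}(B)>N_n(B)\ge1+N_{T_j}(B)$, so that $x\in A_{T_j}(\nu_{q,j,t})$. Now (3.1) gives
$$\mu\{M_n>3t\}\le\frac{2\gamma}{qt}\sum_{i=1}^{4q}V_i\mathbf 1_{\{V_i>t\}}+\frac2q\big(\xi_{q,1}(t)+\xi_{q,2}(t)\big).\tag{4.1}$$
The right side depends on $n$ only through $q$. Let $\mathcal F_{q,j}$ be the $\sigma$-field generated by $(X_i,V_i)$, $i\in I_j$. By Lemma 3.2,
$$\mathbf P\{\xi_{q,j}(t)>s\mid\mathcal F_{q,j}\}\le e^{-s}.\tag{4.2}$$
Part a) follows from (4.1), (4.2), the strong law of large numbers and the Borel–Cantelli lemma.

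For b), integrate (4.1) to obtain
$$Z_n=3^p\int_b^\infty pt^{p-1}\mu\{M_n>3t\}\,dt\le3^p\Big(\frac{2\gamma}q\sum_{i=1}^{4q}\psi_b(V_i)+\frac2q(R_{q,1}+R_{q,2})\Big),$$
where $R_{q,j}=\int_0^\infty pt^{p-1}\xi_{q,j}(t)\,dt$. By the strong law, it suffices to show that $R_{q,j}/q\to0$ a.s. and in mean.

Let $V^*=\max_{i\in I_j}V_i$, which is $\mathcal F_{q,j}$-measurable. For $t\ge V^*$ we have $\nu_{q,j,t}=0$ and so $\xi_{q,j}(t)=0$. Thus (4.2) and the Cauchy–Schwarz inequality give
$$\mathbf E\{R_{q,j}\mid\mathcal F_{q,j}\}\le(V^*)^p,\qquad \mathbf E\{R_{q,j}^2\mid\mathcal F_{q,j}\}\le2(V^*)^{2p}.$$
Fix $a>0$. The first bound implies
$$\mathbf ER_{q,j}/q\le a+4\,\mathbf EV^p\mathbf 1_{\{V^p>aq\}},$$
which proves convergence in mean. With $W=\sqrt2\,V^p/a$, the second bound implies
$$\mathbf P\{R_{q,j}>aq\}\le\mathbf E\min\Big\{1,\frac{2(V^*)^{2p}}{a^2q^2}\Big\}\le4\,\mathbf E\min\{q,W^2/q\}.$$
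The sum of $\min\{q,W^2/q\}$ over $q=1,2,4,\dots$ is at most $4W$, and $\mathbf EW<\infty$. The Borel–Cantelli lemma completes the proof. □

The second lemma concerns bounded noise. Let $(X_i,\varepsilon_i)$ be independent and identically distributed with $|\varepsilon_i|\le c$ and $\mathbf E\{\varepsilon_i\mid X_i\}=0$. Fix $\eta>0$. Let $C_n(k,l)$ be the set of $x$ for which some $S\in\mathcal S$ satisfies
$$k\le N_n(x+S)\le l,\qquad\Big|\sum_{i=1}^n\varepsilon_i\mathbf 1_{\{X_i\in x+S\}}\Big|>\eta N_n(x+S).\tag{4.3}$$

**LEMMA 4.2.** *If $\mathcal S$ is regular and has finite VC dimension, then there is a nonrandom $k\in\mathbb N$ such that*
$$\limsup_{n\to\infty}\mu(C_n(k,\infty))\le\eta\qquad\text{a.s.}$$

PROOF OF LEMMA 4.2. *Step 1: the expectation.* Let $n\ge2$ and $j\ge1$. Consider those index sets $\{i\le n:X_i\in x+S\}$, $S\in\mathcal S$, that have exactly $j$ elements. Let $U_j(x)$ be their union. If $n\in U_j(x)$, then $x\in A_{[n-1]}(j\delta_{X_n})$. By exchangeability, (3.1) and Lemma 3.2,
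$$\mathbf E\int|U_j(x)|\,\mu(dx)\le\frac{2n}{n-1}(\gamma j+1)\le8\gamma j .$$

Let $v\ge1$ be an upper bound on the VC dimension of $\mathcal S$. All the index sets under consideration lie in $U_j(x)$, so by Lemma A.1 there are at most $(|U_j(x)|+1)^v$ of them. Apply Lemma A.3 conditionally on $X_1,\dots,X_n$, and use $\min\{1,y\}\le y^{1/v}$. With $\theta=\eta^2/(2c^2v)$ this gives
$$\begin{aligned}\mathbf P\{x\in C_n(j,j)\mid X_1,\dots,X_n\}&\le\min\big\{1,\,2(|U_j(x)|+1)^ve^{-j\eta^2/(2c^2)}\big\}\\&\le2(|U_j(x)|+1)e^{-\theta j}.\end{aligned}$$
Hence, for all $n\ge2$ and $k\ge1$,
$$\mathbf E\mu(C_n(k,\infty))\le\beta_k:=18\gamma\sum_{j\ge k}je^{-\theta j}.\tag{4.4}$$

*Step 2: the almost sure bound.* Fix $k$ with $\beta_k\le\eta$, and let $l_n=\lceil n^{1/8}\rceil$. Since $\sum_n\beta_{l_n}<\infty$, (4.4) implies $\mu(C_n(l_n,\infty))\to0$ a.s. The variable $F_n=\mu(C_n(k,l_n))$ has $\mathbf EF_n\le\eta$. It remains to show that $F_n-\mathbf EF_n\to0$ a.s.

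Replace $(X_n,\varepsilon_n)$ by an independent copy $(X_n',\varepsilon_n')$, and denote the resulting set and its measure by $C_n'(k,l_n)$ and $F_n'$. Suppose that $x$ belongs to exactly one of $C_n(k,l_n)$ and $C_n'(k,l_n)$, and let $S$ satisfy (4.3) for the corresponding sample. Then $N_{n-1}(x+S)\le l_n$. Also $x+S$ contains $X_n$ or $X_n'$, since otherwise (4.3) would hold for both samples. Therefore
$$|F_n-F_n'|\le\mu\Big(A_{[n-1]}\big((l_n+1)(\delta_{X_n}+\delta_{X_n'})\big)\Big).$$
By (3.1) and Lemma 3.2, $\mathbf E|F_n-F_n'|^4=O(l_n^4/n^4)$. As $F_n$ is a symmetric function of the $n$ pairs, Lemma A.4 gives
$$\mathbf E|F_n-\mathbf EF_n|^4=O(l_n^4/n^2)=O(n^{-3/2}).$$
This is summable, and the assertion follows. □

PROOF OF THEOREM 2.2. Write $\Delta_n(x)$ for $\Delta_n(x,\alpha_n(x))$. Let $w$ be admissible at $x$, with level sets $I(s)=\{i:w_i\ge s\}$. For all real $y_1,\dots,y_n$,
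$$\sum_iw_iy_i=\int_0^{\max_iw_i}\sum_{i\in I(s)}y_i\;ds,\qquad\int_0^\infty|I(s)|\,ds\le1 .$$
In the notation of the two lemmas it follows that
$$\sum_iw_iV_i\le M_n(x)\tag{4.5}$$
and
$$\Big|\sum_iw_i\varepsilon_i\Big|\le\eta+ck\max_iw_i\qquad\text{if }x\notin C_n(k,\infty).\tag{4.6}$$
For (4.6), note that $|\sum_{i\in I(s)}\varepsilon_i|$ is at most $\eta|I(s)|$ when $|I(s)|\ge k$, and at most $ck$ otherwise.

*Step 1: convergence in measure.* Fix $\eta\in(0,1)$. Choose $L\ge1$ so that $\bar Y=Y\mathbf 1_{\{|Y|\le L\}}$ satisfies $\mathbf E|Y-\bar Y|\le\eta^2$. Let $\bar m(x)=\mathbf E\{\bar Y\mid X=x\}\in[-L,L]$. Choose a bounded Lipschitz function $g$ with $\int|\bar m-g|\,d\mu\le\eta^2$. Then $\int|m-g|\,d\mu\le2\eta^2$. Take $c\ge2L$ such that, for all $x$ and $z$,
$$|g(x)|\le c,\qquad|g(z)-g(x)|\le c\min\{1,\|z-x\|\}.$$
Set
$$\varepsilon_i=\bar Y_i-\bar m(X_i),\qquad V_i=|Y_i-g(X_i)-\varepsilon_i| .$$
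Then $|\varepsilon_i|\le c$, $\mathbf E\{\varepsilon_i\mid X_i\}=0$ and $\mathbf EV_i\le2\eta^2$. Let $k$ be given by Lemma 4.2.

Every admissible $w$ satisfies $|\sum_iw_ig(X_i)-g(x)|\le cD_n(w,x)$. Together with (4.5) and (4.6), this shows that outside $C_n(k,\infty)\cup\{M_n>3\eta\}$
$$\Delta_n(x)\le c(k+1)\alpha_n(x)+4\eta+|g(x)-m(x)| .$$
Hence
$$\int\min\{1,\Delta_n\}\,d\mu\le c(k+1)\bar\alpha_n+\Big[6\eta+\mu(C_n(k,\infty))+\mu\{M_n>3\eta\}\Big].$$
By Lemma 4.2 and Lemma 4.1 a), the upper limit of the bracket is a.s. at most $(7+16\gamma)\eta$. Since $\eta$ is arbitrary,
$$\int\min\{1,\Delta_n\}\,d\mu\to0\tag{4.7}$$
a.s. if $\bar\alpha_n\to0$ a.s. If $\bar\alpha_n\to0$ in probability, then (4.7) holds in probability, and by boundedness also in mean.

*Step 2: uniform integrability.* Now form $M_n$ with $V_i=|Y_i|$. By (4.5), $\Delta_n\le M_n+|m|$. Let $b\ge1$ and $u=(3b)^p$. Writing $\Delta_n^p$ as the sum of $\min\{\Delta_n^p,2^{p+1}u\}$ and $(\Delta_n^p-2^{p+1}u)_+$, we get
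$$\Delta_n^p\le2^{p+1}u\min\{1,\Delta_n\}+2^p(M_n^p-u)_++2^p(|m|^p-u)_+ .$$
If $\bar\alpha_n\to0$ a.s., then (4.7) and Lemma 4.1 b) yield
$$\limsup_{n\to\infty}\int\Delta_n^p\,d\mu\le8\gamma6^p\,\mathbf E\psi_b(|Y|)+2^p\int\big(|m|^p-(3b)^p\big)_+d\mu\qquad\text{a.s.}$$
If $\bar\alpha_n\to0$ in probability, the same bound holds for $\limsup_n\mathbf E\int\Delta_n^p\,d\mu$. Finally,
$$\psi_b(v)\le\frac p{p-1}\,v^p\,\mathbf 1_{\{v>b\}}\quad(p>1),\qquad\psi_b(v)=v\log^+(v/b)\quad(p=1).$$
By (2.3) and dominated convergence, the bound tends to zero as $b\to\infty$ through the integers. □

## 5. Proof of Theorem 2.3

We may again assume (3.4).

a) There are $c>0$ and $t_j\to\infty$ with $t_j^dG(t_j)\ge c\,\Gamma(t_j)>0$. Let $h_{\min}(n)=h_{\max}(n)=h_n=1/t_{j(n)}$, where $j(n)\to\infty$ so slowly that $nh_n^d\to\infty$. Let $X$ be uniform on $B(0,1/2)$, and let $Y$ be the indicator that the first coordinate of $X$ is positive.

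For $x\in B(0,1/2)$, the numerator of $m_{n,h_n}(x)$ is at least $G(1/h_n)\sum_iY_i$. The expectation of the denominator is at most
$$n2^dh_n^d\,\Gamma(1/h_n)\le n2^dG(1/h_n)/c .$$
By Markov's inequality, the denominator is at most twice this bound with probability at least $1/2$. Also $\mathbf P\{\sum_iY_i\ge n/4\}\to1$. So $m_{n,h_n}(x)\ge c\,2^{-d-3}$ with probability at least $1/2-o(1)$, uniformly in $x\in B(0,1/2)$. Since $m=0$ on half of the ball, a) follows.

For b) and c) we use a diagonal argument. Suppose that for each $j\in\mathbb N$ there are $a_j\in(0,1/j]$ and a number $c_j$ such that, with the constant bounds $h_{\min}\equiv a_j$ and $h_{\max}\equiv1/j$,
$$\liminf_{n\to\infty}\Lambda_n(\kappa)>c_j\qquad\text{a.s.}\tag{5.1}$$
Choose $n_1<n_2<\cdots$ so that $n_ja_j^d\ge j$ and, with these bounds, $\mathbf P\{\Lambda_n(\kappa)>c_j\}\ge1-1/j$ for all $n\ge n_j$. Use the $j$-th pair of bounds for $n_j\le n<n_{j+1}$. The resulting sequences satisfy (2.2). It therefore suffices to prove (5.1) with $\kappa=1$, $c_j=j$ in b), and with $\kappa=\infty$, $c_j=1/4$ in c). In both parts $\Gamma(\infty)=\int K\,d\lambda$ is finite.

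b) Let $X$ be uniform on $B(0,1)$, so that $\|X\|^d$ is uniform on $(0,1)$. Let $Y=f(\|X\|^d)$, where $f$ is nonincreasing and chosen so that $Y$ has the prescribed law. Put $\bar f(u)=u^{-1}\int_0^uf(s)\,ds$. Then $f(u)\le\bar f(u)\le\mathbf EY/u$. Since $\mathbf EY\log^+Y=\infty$, this implies
$$\int_0^1\bar f(u)\,du=\int_0^1f(u)\log(1/u)\,du=\infty,$$
and the divergence occurs at $u=0$.

For $0<\|x\|<1$ use the bandwidth $h(x)=2\|x\|$. Then $K((x-z)/h(x))\ge G(1)$ whenever $\|z\|\le\|x\|$. By the strong law, a.s.
$$\lim_{n\to\infty}m_{n,h(x)}(x)=\frac{\mathbf E\{YK((x-X)/h(x))\}}{\mathbf EK((x-X)/h(x))}\ge\frac{G(1)}{2^d\,\Gamma(\infty)}\,\bar f(\|x\|^d).$$
Choose $a_j$ so small that the $\mu$-integral of the right side over $\{x:a_j\le h(x)\le1/j\}$ exceeds $j+\mathbf EY$. As $\int m\,d\mu=\mathbf EY$, Fubini's theorem and Fatou's lemma give (5.1).

c) Let $\mathbf P\{Y=0\}=\mathbf P\{Y=1\}=1/2$. Given $Y=0$, let $X$ be uniform on $B(0,1)$. Given $Y=1$, let $X$ have a law on $\mathbb Q^d$ that charges every point. Then $m=0$ on $\mathbb R^d\setminus\mathbb Q^d$, a set of $\mu$-measure $1/2$. For fixed $x$ and $H$, the estimate $m_{n,H}(x)$ converges a.s. to $\ell_H(x)=P_1/(P_0+P_1)$, where
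$$P_y=\mathbf E\{\mathbf 1_{\{Y=y\}}K(H^{-1}(x-X))\},\qquad P_1>0,\qquad P_0\le|\det H|\,\Gamma(\infty).$$

Let $\mathcal R_j$ be the countable set of invertible rational matrices with $\sigma_{\max}(H)<1/j$. Given $x\notin\mathbb Q^d$, choose $z\in\mathbb Q^d$ with $\|x-z\|<1/(2j)$. There are $H\in\mathcal R_j$ with $\|H^{-1}(x-z)\|<1$ and arbitrarily small $|\det H|$. To obtain them, take a symmetric matrix with eigenvalue $1/(2j)$ in the direction $x-z$ and a small positive eigenvalue on the orthogonal complement, and approximate it by a rational matrix. For these matrices $P_1\ge G(1)\mu(\{z\})$. Hence $\sup_{H\in\mathcal R_j}\ell_H(x)=1$.

By monotone convergence, some finite set $\mathcal R_j'\subset\mathcal R_j$ satisfies
$$\int_{\mathbb R^d\setminus\mathbb Q^d}\max_{H\in\mathcal R_j'}\ell_H\,d\mu>\frac14 .$$
With $a_j=\min_{H\in\mathcal R_j'}\sigma_{\min}(H)$, Fubini's theorem and Fatou's lemma again give (5.1). □

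## Appendix

### A. Some results on VC classes and concentration

The VC dimension of a class $\mathcal C$ of sets is the supremum of the cardinalities of the finite sets $F$ for which $\{C\cap F:C\in\mathcal C\}$ contains all subsets of $F$.

**LEMMA A.1.** (Sauer (1972)) *If $\mathcal C$ has VC dimension at most $v$, then $|\{C\cap F:C\in\mathcal C\}|\le(|F|+1)^v$ for every finite set $F$.*

**LEMMA A.2.** (Dudley (1978)) *When $f$ ranges over a vector space of real functions of dimension $v<\infty$, the sets $\{f\ge0\}$ form a class of VC dimension at most $v$.*

**LEMMA A.3.** (Hoeffding (1963)) *If $\varepsilon_1,\dots,\varepsilon_j$ are independent and centered with $|\varepsilon_i|\le c$, then for $\eta>0$*
$$\mathbf P\{|\varepsilon_1+\dots+\varepsilon_j|>\eta j\}\le2e^{-j\eta^2/(2c^2)} .$$

**LEMMA A.4.** (Kohler *et al.* (2003), Lemma 4.2 with $q=2$) *There is an absolute constant $C$ with the following property. Let $F$ be a bounded measurable symmetric function of $n$ independent and identically distributed random vectors, and let $F'$ be its value when the last vector is replaced by an independent copy. Then*
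$$\mathbf E|F-\mathbf EF|^4\le Cn^2\,\mathbf E|F-F'|^4 .$$
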